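# When Does First Stage Monotonicity Matter for IV Sensitivity Analysis?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a valid instrument, first stage monotonicity does not tighten the sharp bounds on the average treatment effect unless the data refute it. We determine when this result survives in a sensitivity analysis. We consider a binary treatment, a bounded outcome, a finitely supported instrument, and every closed convex restriction on pairs of instrument groups that is preserved by garbling. On data consistent with a valid monotone instrument, monotonicity remains irrelevant in exactly three cases: the restriction is exact validity, it is vacuous, or it is a total variation ball and the instrument is binary. The same three cases characterize when independence can be relaxed one potential outcome at a time without loss. For a binary instrument we also measure the loss. Under the marginal sensitivity model with parameter $\Lambda$, monotonicity removes at most a fraction $1/\Lambda$ of the widening of the bounds, and some data attain this fraction.

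**JEL classification:** C14, C21, C26

**Keywords:** Instrumental Variables, Monotonicity, Sensitivity Analysis, Partial Identification

## 1 Introduction

The monotonicity assumption of Imbens and Angrist (1994) has no identifying power for the average treatment effect (ATE) when the instrument is valid. Either the data refute it, or the sharp bounds are the same with and without it. This result goes back to Balke and Pearl (1997), and it suggests that a researcher interested in the ATE loses nothing by dropping the assumption.

Diegert, Masten, and Poirier (2026), henceforth DMP, develop sensitivity analyses for instrument exogeneity and exclusion. They drop monotonicity, and they restrict the dependence of the instrument on each potential outcome separately. At exact validity, neither choice costs anything on data that pass the tests of the monotone model. But a sensitivity analysis is read away from exact validity. We ask whether the two choices are still free there.

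Our main result answers this question for a whole class of sensitivity models. The treatment is binary and the outcome is bounded. A model restricts how different the latent distributions in two instrument groups can be. We require only that it be closed, convex, and preserved when noise is added to the latent variables. Theorem 1 shows that, on data consistent with a valid monotone instrument, the two choices are free under exactly the same models. For a binary instrument these are the total variation balls. For an instrument with three or more values they are only the two extremes, exact validity and no restriction. In particular, with a binary instrument monotonicity has identifying power under every nontrivial marginal sensitivity model (MSM) and every nontrivial $c$-dependence model.

We then measure this power for a binary instrument. Theorem 2 shows that monotonicity can remove a fraction $1/\Lambda$ of the widening caused by the MSM, and never more. Near $\Lambda=1$ this is almost all of it. Theorem 3 gives the initial slopes of the sensitivity curves when the testable inequalities hold with slack. It implies that, for binary outcomes and small smooth divergence balls, monotonicity generically tightens one of the bounds.

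The mechanism is simple. With a valid instrument, the ATE bounds depend only on the marginal distributions of the potential outcomes. The bias that a confounder of given strength can create depends on their *joint* distribution, because one confounder must shift both outcomes. Monotonicity restricts that joint distribution.

After reviewing earlier work, we give the classification in Section 2, the quantitative results in Section 3, and an example in Section 4. Proofs are in the appendices.

### Related Literature

The irrelevance of monotonicity under exact validity is due to Balke and Pearl (1997), Heckman and Vytlacil (2001), and Kitagawa (2021). Bai, Huang, Moon, Shaikh, and Vytlacil (2024) extend it to multivalued treatments, and Kolesár, Montiel Olea, and Roth (2025) to some counterfactual policies. Kamat (2018) shows that monotonicity does restrict the joint distribution of potential outcomes, a fact that underlies our mechanism. Bai, Shaikh, and Vytlacil (2026) show how to compute the identifying power of an assumption in a given finite linear model. In all of these analyses of monotonicity the instrument is exactly exogenous.

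The relaxations in DMP build on Tan (2006) and Masten and Poirier (2018). The closest other paper is Picchetti (2026). For binary outcomes, he bounds treatment effects given a share of defiers and a $c$-dependence restriction on each observable pair of potential variables. Those bounds are sharp under additional conditions, and they concern one sensitivity model. Olivas-Martinez and Tchetgen Tchetgen (2026) apply the MSM to the treatment and keep the instrument valid. Without an instrument, Dorn and Guo (2023) show that separate MSM bounds on the two potential outcome means are attained by a single confounder. Theorem 1 shows that the analogue for a confounded instrument fails.

We use several standard tools. Garbling is due to Blackwell (1953), and our conditions on sensitivity models parallel the privacy axioms of Kifer and Lin (2010). Total variation balls have a contamination interpretation like that of Horowitz and Manski (1995). The expansion of a small divergence ball in terms of a standard deviation is familiar from Lam (2016).

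## 2 The Identifying Power of Monotonicity

### 2.1 Model, Parameters of Interest, and Assumptions

Let $X\in\{0,1\}$ be the treatment. Let $Z\in\{0,\dots,J-1\}$ be the instrument, with $J\ge2$ and $p_z:=\mathbb P(Z=z)>0$. Potential outcomes $Y(x,z)$ lie in $[0,1]$. As in DMP, put $Y(x):=Y(x,Z)$. Let $Q_z$ be the law of
$$R:=(Y(0),Y(1),X(0),\dots,X(J-1))$$
given $Z=z$, and let $\mathbb E_z$ be its expectation. The instrument is *valid* if $Q_z$ does not depend on $z$. Nonrandom assignment and direct effects can each make it invalid. We call $Q=(Q_z)$ *monotone* if $X(0)\le\dots\le X(J-1)$ almost surely under every $Q_z$.

The data $P=(P_z)$ are the laws of $(X,Y)$ given $Z=z$. We say that $Q$ *rationalizes* $P$ if $(X(z),Y(X(z)))$ has law $P_z$ under $Q_z$ for all $z$. The parameters of interest are the unconditional laws $F_x$ of $Y(x)$ and
$$\mathrm{ATE}(Q):=\sum_z p_z\,\mathbb E_z[Y(1)-Y(0)].$$

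Write $G_{xz}:=P_z(X=x,\,Y\in\cdot\,)$, and write $|G|$ for the total mass of a measure $G$. We call $P$ *nested* if the measures $G_{1z}$ are nondecreasing in $z$ and the measures $G_{0z}$ are nonincreasing in $z$. These are exactly the data that a valid monotone instrument can generate. For such data, the sharp upper bound on the ATE under validity is Manski's (1990) bound,
$$U^{\rm val}:=\mathbb E[XY+1-X\mid Z=J-1]-\mathbb E[(1-X)Y\mid Z=0].$$

### 2.2 Sensitivity Models

A sensitivity model is a nonempty class $\mathcal S$ of ordered pairs $(\mu_0,\mu_1)$ of probability measures. The two measures in a pair live on a common Polish space, which may vary across pairs.

**Assumption 1** (Sensitivity Model).

1. (Garbling) If $(\mu_0,\mu_1)\in\mathcal S$ and $K$ is a Markov kernel, then $(\mu_0K,\mu_1K)\in\mathcal S$.
2. (Convexity) On each space, the pairs in $\mathcal S$ form a convex set.
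3. (Closedness) On each finite space, they form a closed set.

Part 1 says that a noisy function of a variable cannot be more dependent on the instrument than the variable itself. It implies that $(\mu,\mu)\in\mathcal S$ for every $\mu$. The following models satisfy Assumption 1.

- *Ratio models* require $k_0\mu_0\le\mu_1$ and $k_1\mu_1\le\mu_0$ for given $k_0,k_1\in[0,1]$. The MSM has $k_0=k_1=1/\Lambda$. With a binary instrument, $c$-dependence is also a ratio model (DMP, Section 3).
- *Divergence balls* bound an $f$-divergence, such as the Kullback–Leibler or $\chi^2$ divergence.
- *Total variation balls* are the special case $\mathcal T_\theta:=\{(\mu_0,\mu_1):\sup_B|\mu_0(B)-\mu_1(B)|\le\theta\}$. Here $\mathcal T_0$ is exact validity and $\mathcal T_1$ is no restriction.

For binary outcomes, DMP's Kolmogorov–Smirnov model is a total variation ball. Assumption 1 does not cover that model for other outcomes, or their supremum distance between densities. We also do not cover $c$-dependence with $J\ge3$, which is not a restriction on pairs.

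A model can be imposed in three ways.

**Definition 1.** The collection $Q$ satisfies

1. the *marginal* version of $\mathcal S$ if, for each $x$ and all $z<z'$, the laws of $Y(x)$ under $Q_z$ and $Q_{z'}$ form a pair in $\mathcal S$;
2. the *joint* version if $(Q_z,Q_{z'})\in\mathcal S$ for all $z<z'$;
3. the *monotone* version if it satisfies the joint version and is monotone.

DMP use the marginal version. The joint version says that $Z$ is independent of $R$ given a confounder whose dependence on $Z$ obeys $\mathcal S$. It has the same implications for the potential outcomes as imposing $\mathcal S$ on the pair $(Y(0),Y(1))$ alone. To see this, draw each $X(z)$ with success probability $\mathbb P(X=1\mid Y(0),Y(1),Z=z)$, which is a garbling of that pair.

Let $U^{\rm mar}\ge U^{\rm jnt}\ge U^{\rm mon}$ be the suprema of the ATE over the $Q$ that rationalize $P$ and satisfy each version. Replacing $y$ by $1-y$ turns every result below into a result about lower bounds.

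### 2.3 The Classification

**Theorem 1.** Suppose Assumption 1 holds. Fix $J\ge 2$ and $(p_z)$. The following are equivalent.

1. $U^{\rm mon}=U^{\rm jnt}$ for every nested $P$.
2. $U^{\rm jnt}=U^{\rm mar}$ for every nested $P$.
3. For every nested $P$, the three versions give the same identified set for $(F_0,F_1)$.
4. Either $\mathcal S\in\{\mathcal T_0,\mathcal T_1\}$, or $J=2$ and $\mathcal S=\mathcal T_\theta$ for some $\theta$.

If statement 4 fails, then statements 1 and 2 each fail at some $P$ with outcomes in $\{0,\frac12,1\}$. Binary outcomes suffice if $\mathcal S$ is not a total variation ball.

We draw three conclusions. First, the classical irrelevance result is fragile. With three or more instrument values, it fails under every nonvacuous relaxation in our class, however small. It fails even at data generated by a perfectly valid monotone instrument.

Second, two seemingly unrelated simplifications stand or fall together. Monotonicity is always dispensable exactly when the potential outcomes can always be treated separately.

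Third, the theorem gives a reason to choose one sensitivity model over the others. With a binary instrument, total variation is the only choice under which the marginal analysis without monotonicity is always sharp for a researcher who believes in monotonicity. By statement 3, it is then sharp for quantile treatment effects too.

In that case the identified set is explicit. For $J=2$, define the complier measures $C_1:=G_{11}-G_{10}$ and $C_0:=G_{00}-G_{01}$. They have a common mass $\kappa$.

**Proposition 1.** Suppose $J=2$, $P$ is nested, and $\mathcal S=\mathcal T_\theta$. In each version, a pair of laws $(F_0,F_1)$ is in the identified set if and only if there are measures $C_x'\le C_x$ of mass $(\kappa-\theta)_+$ such that
$$F_1\ge G_{10}+p_1C_1+p_0C_1',\qquad F_0\ge G_{01}+p_0C_0+p_1C_0'.\tag{1}$$
Consequently, with $q_x(t):=\inf\{y:C_x([0,y])\ge t\}$, all three upper bounds equal
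$$U^{\rm val}+\int_0^{\min\{\theta,\kappa\}}\big[p_0(1-q_1(t))+p_1q_0(\kappa-t)\big]\,dt .$$

The failures in Theorem 1 do not depend on empty cells or on discrete outcomes. Moreover, even the total variation exception disappears if we do not restrict attention to nested data.

**Corollary 1.** Suppose Assumption 1 holds.

1. If statement 4 of Theorem 1 fails, then statements 1 and 2 each fail on a nonempty open set of nested distributions on a finite outcome space. Each also fails at a nested $P$ with a continuously distributed outcome.
2. The equality $U^{\rm mon}=U^{\rm jnt}$ holds at every $P$ that the monotone version can rationalize if and only if $\mathcal S\in\{\mathcal T_0,\mathcal T_1\}$.

## 3 The Size of the Loss with a Binary Instrument

Throughout this section $J=2$.

### 3.1 A Sharp Global Bound

**Theorem 2.** Let $\mathcal S$ be a ratio model and let $\lambda:=1-\max\{k_0,k_1\}$. For every nested $P$,
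$$\lambda\,(U^{\rm jnt}-U^{\rm val})\ \le\ U^{\rm mon}-U^{\rm val}\ \le\ U^{\rm jnt}-U^{\rm val}.$$
Under the MSM with any $\Lambda\in(1,\infty)$ and $p_0=1/2$, there is a nested $P$ with binary outcomes at which the first inequality is an equality between positive numbers.

For the MSM, $\lambda=1-1/\Lambda$ is the rescaled sensitivity parameter that DMP use. Theorem 2 gives it a meaning: it is the share of the widening that is guaranteed to remain when defiers are ruled out.

### 3.2 Slopes of the Sensitivity Curves

Define $V:=p_0Y(1)+p_1Y(0)$. Expanding the ATE shows that every $Q$ rationalizing $P$ satisfies
$$\mathrm{ATE}(Q)=U^{\rm val}-S(Q)+\mathbb E_0V-\mathbb E_1V,\tag{2}$$
where
$$S(Q):=\mathbb E_1[(1-X(1))(1-Y(1))]+\mathbb E_0[X(0)Y(0)]\ge0 .$$
So an invalid instrument can push the ATE above $U^{\rm val}$ only by shifting the mean of $V$.

We consider two families $\mathcal S_\varepsilon$, each with a measure of dispersion $\sigma$.

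- For the MSM with $\Lambda=1+\varepsilon$, let $\sigma(W):=\min_m\mathbb E|W-m|$.
- For a *smooth divergence ball* $\{D_f(\mu_1\|\mu_0)\le\varepsilon^2/2\}$, let $\sigma$ be the standard deviation. Here $f$ is convex, lower semicontinuous, and $C^2$ near 1, with $f(1)=f'(1)=0$ and $f''(1)=1$.

Let $d^*:=\min\{G_{10}(\{1\}),G_{01}(\{0\})\}$. For $d\in[0,d^*]$, let $Q^{[d]}$ be the law with the following components:

- always-takers with $Y(0)=0$ and $Y(1)$ distributed as $G_{10}-d\delta_1$;
- never-takers with $Y(1)=1$ and $Y(0)$ distributed as $G_{01}-d\delta_0$;
- defiers of mass $d$ with $(Y(0),Y(1))=(0,1)$;
- compliers following the comonotone coupling of $C_0+d\delta_0$ and $C_1+d\delta_1$.

Write $\sigma_d$ for dispersion under $Q^{[d]}$.

**Assumption 2** (Strict Nesting). For some $r>0$, $G_{10}\le(1-r)G_{11}$ and $G_{01}\le(1-r)G_{00}$.

**Theorem 3.** Suppose Assumption 2 holds. For either family and each version $v$, we have $U^v=U^{\rm val}+\varepsilon s^v+o(\varepsilon)$ as $\varepsilon\downarrow0$, where
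$$s^{\rm mon}=\sigma_0(V),\qquad s^{\rm jnt}=\sigma_{d^*}(V),\qquad s^{\rm mar}=p_0\,\sigma_0(Y(1))+p_1\,\sigma_0(Y(0)).$$

Let $\mathrm{ITT}:=\mathbb E[Y\mid Z=1]-\mathbb E[Y\mid Z=0]$.

**Corollary 2.** Suppose Assumption 2 holds and $\mathcal S_\varepsilon$ is a smooth divergence ball.

1. If $Y$ is binary, then $(s^{\rm jnt})^2-(s^{\rm mon})^2=2p_0p_1\min\{d^*,(-\mathrm{ITT})_+\}$.
2. If $Y$ has no atoms, then $s^{\rm mon}=s^{\rm jnt}$. If also $\mathbb P(X\ne Z)>0$, then $s^{\rm mar}>s^{\rm jnt}$.

Consider a binary outcome with all cells positive. By part 1, monotonicity strictly lowers the upper bound for all small $\varepsilon>0$ whenever the ITT is negative. By symmetry, it strictly raises the lower bound whenever the ITT is positive. In each case it tightens the bound needed to conclude that the ATE has the sign of the ITT. For continuous outcomes, part 2 shows that the first order loss comes instead from treating the potential outcomes separately.

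### 3.3 Computation

Under a ratio model, the joint and monotone bounds can be computed without a sieve. Let $e^1:=(1,k_0)$ and $e^2:=(k_1,1)$, with coordinates indexed by $z$. Let $g_{xz}$ be the density of $G_{xz}$ with respect to $\nu:=\sum_{x,z}G_{xz}$. Put $w_0(y):=y$ and $w_1(y):=1-y$.

Let $t=(t_0,t_1)$ denote a value of $(X(0),X(1))$. Take multipliers $\gamma_{it}$ for $i=1,2$, with $\gamma_{it}=0$ when $t_0=t_1$. Define
$$\phi_x(y;\gamma):=\min_{m\ge0}\ \sum_{i,t}m_{it}\Big[w_x(y)\sum_{z:\,t_z\ne x}p_ze^i_z+(-1)^x\gamma_{it}\Big]$$
subject to $\sum_{i}\sum_{t:\,t_z=x}e^i_zm_{it}=g_{xz}(y)$ for $z=0,1$. Here $t$ ranges over the types with $t_z=x$ for some $z$. This linear program has six variables and two equality constraints.

**Proposition 2.** Suppose $P$ is nested and $\mathcal S$ is a ratio model with $k_0,k_1\in(0,1)$. Then
$$U^{\rm jnt}=\mathbb E[XY+(1-X)(1-Y)]-\sup_{\gamma\in\mathbb R^4}\int(\phi_0+\phi_1)\,d\nu .$$
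Deleting the defier type gives $U^{\rm mon}$, with $\gamma\in\mathbb R^2$. Both objectives are concave in $\gamma$.

## 4 Numerical Illustration

We use the extremal family from the proof of Theorem 2. Let $p_0=1/2$. In both instrument groups, the cells $(X,Y)=(1,1)$ and $(0,0)$ each have probability $d=0.24$. The remaining $0.52$ is on $(0,1)$ when $Z=0$ and on $(1,0)$ when $Z=1$. Then $U^{\rm val}=-0.04$, so a valid instrument implies a negative ATE. The table gives the MSM bounds for $1\le\Lambda\le13/6$, and the value of $\Lambda$ at which each reaches zero.

| Version | Upper bound on the ATE | Breakdown point |
|---|---|---|
| Marginal | $-0.04+\min\{0.48(\Lambda-1),\ 0.52(1-1/\Lambda)\}$ | $13/12$ |
| Joint | $-0.04+0.24(\Lambda-1)$ | $7/6$ |
| Monotone | $-0.04+0.24(\Lambda-1)^2/\Lambda$ | $3/2$ |

The three analyses agree at $\Lambda=1$. Measured by $\Lambda-1$, the monotone analysis tolerates six times the confounding that the marginal analysis does. As $d\uparrow1/4$, the joint and monotone tolerances both vanish. The monotone one is asymptotic to the square root of the joint one, so their ratio is unbounded.

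## 5 Conclusion

An assumption that adds nothing to a baseline model can add a great deal to its sensitivity analysis. We classified the closed, convex, garbling-invariant pairwise models under which this happens for first stage monotonicity, and measured the effect for binary instruments. Sensitivity analyses that omit monotonicity remain valid when it holds. Outside the cases in Theorem 1, however, they can understate how robust a conclusion is.

## Appendix A: Proofs for Section 2

We list potential outcomes in the order $(Y(0),Y(1))$ and observed cells in the order $(X,Y)$. We use three facts repeatedly.

**(A) Valid monotone models.** Let $P$ be nested and let $\rho_0,\rho_1$ be laws on $[0,1]$. Give the always-takers the outcome measure $\rho_0\otimes G_{10}$, and the never-takers $G_{0,J-1}\otimes\rho_1$. Give the units first treated at $z\ge1$ any coupling of $G_{0,z-1}-G_{0z}$ and $G_{1z}-G_{1,z-1}$. Using this law for every $z$ rationalizes $P$. If $\rho_0=\delta_0$ and $\rho_1=\delta_1$, its ATE is $U^{\rm val}$.

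**(B) Rounding.** Suppose the observed outcome lies in a finite set containing 0 and 1. Send values of $Y(0)$ outside this set to 0, and values of $Y(1)$ outside it to 1. This garbling preserves the data and each version, and does not lower the ATE. So each supremum can be computed on a finite space, where it is attained by closedness.

**(C) Erasure pairs.** Let $E_\theta$ be the pair $\big((1-\theta,\theta,0),(1-\theta,0,\theta)\big)$ on three points. Every pair in $\mathcal T_\theta$ can be written as $\mu_z=(1-\theta)\nu+\theta\nu_z$ for probability measures $\nu,\nu_0,\nu_1$, so it is a garbling of $E_\theta$. Hence $E_\theta\in\mathcal S$ implies $\mathcal T_\theta\subseteq\mathcal S$.

### Proof of Proposition 1

Let $m:=(\kappa-\theta)_+$. Suppose the marginal version holds, and let $f_z$ be the law of $Y(1)$ under $Q_z$. Then $f_0\ge G_{10}$ and $f_1\ge G_{10}+C_1$. It follows that
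$$|(G_{10}+C_1-f_0)_+|\le|(f_1-f_0)_+|\le\theta .$$
So $C_1\wedge(f_0-G_{10})$ has mass at least $m$. Scale it down to a measure $C_1'$ of mass $m$. Then $f_0\ge G_{10}+C_1'$, which gives the first inequality in (1). The second is symmetric.

Conversely, suppose (1) holds. The differences between the two sides can be written as $(|G_{01}|+p_0(\kappa-m))\rho_1$ and $(|G_{10}|+p_1(\kappa-m))\rho_0$ for laws $\rho_1,\rho_0$. Let $Q_0$ and $Q_1$ share always-takers $\rho_0\otimes G_{10}$, never-takers $G_{01}\otimes\rho_1$, and compliers following a coupling of $C_0'$ and $C_1'$. Add compliers $(C_0-C_0')\otimes\rho_1$ to $Q_0$, and compliers $\rho_0\otimes(C_1-C_1')$ to $Q_1$.

This pair is monotone, rationalizes $P$, and yields $(F_0,F_1)$. Its total variation distance is at most $\kappa-m\le\theta$. Thus the marginal identified set is contained in the monotone one, and all three coincide.

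To maximize the ATE, take $\rho_1=\delta_1$ and $\rho_0=\delta_0$. Let $C_1-C_1'$ be the lower tail of $C_1$, and let $C_0-C_0'$ be the upper tail of $C_0$. This gives the stated formula. ∎

### Necessity of Total Variation

**Lemma 1.** Suppose Assumption 1 holds and $J=2$. Suppose that either (a) $U^{\rm mon}=U^{\rm jnt}$ for all nested $P$ with binary outcomes, or (b) $U^{\rm jnt}=U^{\rm mar}$ for all such $P$. Then $\mathcal S$ is a total variation ball.

*Proof.* Let $\theta$ be the supremum of the total variation distance over $\mathcal S$, so that $\mathcal S\subseteq\mathcal T_\theta$. By garbling and closedness, this supremum is attained on a two-point space. If $\theta=1$, then $E_1\in\mathcal S$ and (C) finishes the proof. Suppose $\theta<1$ and fix $c\in(\theta,1)$. We show that $E_\theta\in\mathcal S$.

**Step 1: A family of data distributions.** For $\alpha\in[0,1-c]$ and $\beta:=1-c-\alpha$, define the nested distribution $P^\alpha$ by

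| $(X,Y)$ | $(1,1)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ |
|---|---|---|---|---|
| $Z=0$ | $\alpha$ | $\beta$ | $c$ | $0$ |
| $Z=1$ | $\alpha$ | $\beta$ | $0$ | $c$ |

Write the points $(y_0,y_1)\in\{0,1\}^2$ as $00,01,10,11$. Let $\mathcal K$ be the set of pairs $\mu\in\mathcal S$ on this space with
$$\mu_0(y_0=1)=c=\mu_1(y_1=0).$$
It is compact and convex, and it contains the pair with $\mu_0=\mu_1=c\delta_{10}+(1-c)\delta_{01}$. Define
$$\Gamma(\mu):=p_0\mu_0(y_1=0)+p_1\mu_1(y_0=1),\qquad h(\mu):=\mu_1(11),\qquad \ell(\mu):=\mu_0(00).$$
On $\mathcal K$ we have $\mu_0(01)=1-c-\ell$ and $\mu_1(01)=1-c-h$. We claim that
$$U^{\rm jnt}(P^\alpha)=1-c-\min\{\Gamma(\mu):\mu\in\mathcal K,\ h\le\alpha,\ \ell\le\beta\}.\tag{3}$$

Let $Q$ satisfy the joint version and rationalize $P^\alpha$. By (B), take its potential outcomes to be binary. Reset $Y(0)$ to 0 when $X(0)=1$, and reset $Y(1)$ to 1 when $X(1)=0$. This garbling preserves the potential treatments and does not lower the ATE. It preserves the data, because treated units in group 0 already have $Y(1)=1$ and untreated units in group 1 already have $Y(0)=0$. Call the resulting $Q$ *normalized*.

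The pair $\mu$ of outcome laws of a normalized $Q$ lies in $\mathcal K$, and the ATE is $1-c-\Gamma(\mu)$. Also $h\le P_1^\alpha(Y=1)=\alpha$ and $\ell\le P_0^\alpha(Y=0)=\beta$.

Conversely, take $\mu$ as in (3). Make every unit whose outcomes are not $01$ a complier. For units with outcomes $01$, set $X(0)=1$ with probability $\alpha/\mu_0(01)$ and $X(1)=0$ with probability $\beta/\mu_1(01)$, where $0/0:=0$. Both ratios are at most one. This garbling of $\mu$ rationalizes $P^\alpha$, which proves (3).

**Step 2: Two special minimizers.** We show that $\Gamma$ has minimizers $\mu'$ and $\mu''$ over $\mathcal K$ with $h(\mu')=0$ and $\ell(\mu'')=0$.

*Case (b).* Take any $\mu\in\mathcal K$. In the marginal version, we can choose binary missing outcomes so that
$$Q_1(Y(1)=0)=c,\qquad Q_0(Y(1)=0)=\min\{\mu_0(y_1=0),c\},$$
$$Q_0(Y(0)=1)=c,\qquad Q_1(Y(0)=1)=\min\{\mu_1(y_0=1),c\}.$$
Each resulting pair of laws is either a garbling of $\mu$ or a pair of equal laws. Hence $U^{\rm mar}(P^\alpha)\ge1-c-\min_{\mathcal K}\Gamma$ for every $\alpha$. Now apply (3) at $\alpha=0$ and at $\beta=0$.

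*Case (a).* Let $\mathcal O$ be the compact set of minimizers of $\Gamma$ over $\mathcal K^\circ:=\{\mu\in\mathcal K:h+\ell\le1-c\}$. We first prove the following claim.

($*$) If some member of $\mathcal O$ has $h\le\alpha$ and $\ell\le\beta$, then some member satisfies these inequalities with $h<\alpha$ unless $\alpha=0$, and with $\ell<\beta$ unless $\beta=0$.

By (3), the hypothesis gives $U^{\rm jnt}(P^\alpha)=1-c-\min_{\mathcal K^\circ}\Gamma$. By (a) and (B), a normalized monotone $Q$ attains this value. Its outcome laws form a member of $\mathcal O$ with $h\le\alpha$ and $\ell\le\beta$.

Let $B:=\{X(0)=1,\,Y(1)=1\}$. Then $Q_0(B)=\alpha$, and units in $B$ have outcomes $01$. By monotonicity they are treated in group 1, where they show $Y=1$. Hence
$$Q_1(B)+h\le\alpha.\tag{4}$$
Suppose $h=\alpha>0$, so that $Q_1(B)=0$. On the union of $B$ and the units with outcomes $11$, redraw $Y(0)$ to equal 1 with probability
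$$\pi:=\frac{Q_0(11)}{Q_0(11)+\alpha}<1 .$$
This garbling leaves $Y(1)$, $\ell$, and $Q_0(Y(0)=1)$ unchanged. It lowers both $h$ and $Q_1(Y(0)=1)$ by $(1-\pi)\alpha$. The new outcome laws lie in $\mathcal K^\circ$ and have a smaller $\Gamma$, which is a contradiction.

The case $\ell=\beta>0$ is symmetric. Use the event $\{X(1)=0,\,Y(0)=0\}$ and the units with outcomes $00$, and redraw $Y(1)$. This proves ($*$).

Applying ($*$) with $\alpha=\min_{\mathcal O}h$ shows that this minimum is zero. Likewise $\min_{\mathcal O}\ell=0$. Applying ($*$) with $\alpha=0$ then gives a member of $\mathcal O$ with $h+\ell<1-c$. Since $\mathcal K$ is convex and $\Gamma$ is linear, this member minimizes $\Gamma$ over all of $\mathcal K$. Therefore so does every member of $\mathcal O$.

**Step 3: The minimizer $\mu'$ yields an erasure pair.** Place $\mu'$ and $\mu''$ on disjoint copies of $\{0,1\}^2$, and let $\nu\in\mathcal S$ be their equal mixture. Forgetting the copy maps $\nu$ to a minimizer of $\Gamma$ over $\mathcal K$. Let $i$ be a point labeled $10$ and $j$ a point labeled $01$, in either copy. Put
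$$\Delta:=\nu_1(i)\nu_0(j)-\nu_1(j)\nu_0(i).$$
Flip $y_0$ at $i$ with probability $\nu_0(j)$ and at $j$ with probability $\nu_0(i)$, and then forget the copy. The result lies in $\mathcal K$, and $\Gamma$ changes by $-p_1\Delta$. Alternatively, flip $y_1$ at $i$ with probability $\nu_1(j)$ and at $j$ with probability $\nu_1(i)$. The result again lies in $\mathcal K$, and $\Gamma$ changes by $p_0\Delta$. Neither change can be negative, so $\Delta=0$.

Thus the vector $\mu'(10):=(\mu_0'(10),\mu_1'(10))$ is parallel to both
$$\mu'(01)=(1-c-\ell(\mu'),\ 1-c)\quad\text{and}\quad\mu''(01)=(1-c,\ 1-c-h(\mu'')).$$
It is nonzero: $\mu_1'(11)=0$ implies $s:=\mu_0'(11)\le\theta$, so $\mu_0'(10)=c-s>0$. The two displayed vectors are therefore parallel to each other. Their entries are nonnegative, so this forces $\ell(\mu')=h(\mu'')=0$. It follows that
$$\mu'(01)=(1-c,1-c),\quad\mu'(10)=(c-s,c-s),\quad\mu'(11)=(s,0),\quad\mu'(00)=(0,s).$$
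Merging $01$ and $10$ shows that $E_s\in\mathcal S$. Also $\min_{\mathcal K}\Gamma=c-s$.

**Step 4: $s=\theta$.** Take $\rho\in\mathcal S$ on two points $u,v$ with $\rho_0(u)-\rho_1(u)=\theta$. Form the mixture $(1-\eta)E_s+\eta\rho$ on five points. Give the label $11$ to $u$ and to the second point of $E_s$. Give the label $00$ to $v$ and to the third point of $E_s$.

The remaining point has the same mass under both measures. Draw $y_0$ and $y_1$ there at random so that the constraints defining $\mathcal K$ hold. This is possible for small $\eta>0$ because $s<c<1$. The resulting pair has $\Gamma=c-(1-\eta)s-\eta\theta$. Since this is at least $c-s$, we obtain $\theta\le s$. Hence $E_\theta\in\mathcal S$, and $\mathcal S=\mathcal T_\theta$ by (C). ∎

### Three or More Instrument Values

**Lemma 2.** Suppose $J\ge3$ and $\mathcal S=\mathcal T_\theta$ with $\theta\in(0,1)$. Then each of $U^{\rm jnt}<U^{\rm mar}$ and $U^{\rm mon}<U^{\rm jnt}$ holds at some nested $P$ with outcomes in $\{0,\frac12,1\}$.

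*Proof.* Let $a:=\min\{\theta,(1-\theta)/4\}$, $b\in\{0,a\}$, and $g:=1-a-2b$. Then $g\ge\theta+a$. In every group, give the cells $(0,0)$ and $(1,1)$ probability $b$ each. Place the remaining masses as follows. The resulting data are nested.

| | Cell with mass $g$ | Cell with mass $a$ |
|---|---|---|
| $z=0$ | $(0,1)$ | $(0,\frac12)$ |
| $z=1$ | $(1,0)$ | $(0,\frac12)$ |
| $z\ge2$ | $(1,0)$ | $(1,\frac12)$ |

**Step 1: The marginal bound.** In the marginal version, the means of $Y(x)$ in any two groups differ by at most $\theta$. Together with the data, this gives
$$\begin{aligned}
&\mathbb E_zY(1)\le a/2+2b\quad(z\ge2),\qquad \mathbb E_1Y(1)\le1-g,\qquad \mathbb E_0Y(1)\le a/2+2b+\theta,\\
&\mathbb E_0Y(0)\ge g+a/2,\qquad \mathbb E_zY(0)\ge g+a/2-\theta\quad(z\ge1).
\end{aligned}\tag{5}$$
The following probability vectors on $(0,\frac12,1)$ attain equality throughout. They dominate the observed measures $G_{xz}$, and those in the same row are within total variation distance $\theta$.

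| | $z=0$ | $z=1$ | $z\ge2$ |
|---|---|---|---|
| $Y(1)$ | $(g-\theta,\,a,\,2b+\theta)$ | $(g,\,0,\,2b+a)$ | $(g,\,a,\,2b)$ |
| $Y(0)$ | $(2b,\,a,\,g)$ | $(2b+\theta,\,a,\,g-\theta)$ | $(2b+\theta,\,a,\,g-\theta)$ |

So a feasible $Q$ attains $U^{\rm mar}$ if and only if all of (5) holds with equality.

**Step 2: An obstruction.** Suppose a $Q$ in the joint version attains $U^{\rm mar}$. Observe that if $W\in[0,1]$ and $\mathbb E_zW-\mathbb E_{z'}W=\theta$, then the positive part of $Q_z-Q_{z'}$ is carried by $\{W=1\}$ and its negative part by $\{W=0\}$.

Apply this to $Y(0)$ and $Y(1)$ with $(z,z')=(0,2)$. It shows that $Q_0$ and $Q_2$ agree away from the outcomes $(0,0)$ and $(1,1)$. Apply it to $Y(0)$ with $(z,z')=(0,1)$. It shows that $Q_0$ and $Q_1$ agree on $\{Y(0)=\frac12\}$.

Equality for $\mathbb E_1Y(1)$ means that untreated units in group 1 have $Y(1)=1$. So the outcomes $(\frac12,1)$ have mass at least $a$ under $Q_1$, and hence under $Q_0$ and $Q_2$. Group 2 has no cell $(0,\frac12)$. These units must therefore lie in its cell $(1,1)$, which has mass $b$.

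If $b=0$, this is a contradiction. Since the supremum is attained by (B), $U^{\rm jnt}<U^{\rm mar}$.

Now let $b=a$ and suppose $Q$ is monotone. Equality for $\mathbb E_0Y(0)$ implies that the event $\{X(0)=1,\,Y(0)=0,\,Y(1)=1\}$ has mass $a$ under $Q_0$, and hence under $Q_2$. By monotonicity, these units also lie in cell $(1,1)$ of group 2. That cell would then have mass at least $2a>b$. So $U^{\rm mon}<U^{\rm mar}$.

**Step 3: Defiers remove the obstruction.** For $b=a$, consider the following laws, with $Q_z=Q_2$ and $X(z)=X(2)$ for $z>2$.

| $(Y(0),Y(1))$ | $(X(0),X(1),X(2))$ | $Q_0$ | $Q_1$ | $Q_2$ |
|---|---|---|---|---|
| $(1,0)$ | $(0,1,1)$ | $g-\theta-a$ | $g-\theta-a$ | $g-\theta-a$ |
| $(0,0)$ | $(0,1,1)$ | $a$ | $a+\theta$ | $a+\theta$ |
| $(1,1)$ | $(0,1,1)$ | $\theta$ | $a$ | $0$ |
| $(1,\frac12)$ | $(0,1,1)$ | $a$ | $0$ | $a$ |
| $(\frac12,1)$ | $(0,0,1)$ | $a$ | $a$ | $a$ |
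| $(0,1)$ | $(1,0,0)$ | $a$ | $a$ | $a$ |

They rationalize $P$ and attain equality in (5). Their pairwise total variation distances are $\theta$, $\theta$, and $a$. Hence $U^{\rm jnt}=U^{\rm mar}>U^{\rm mon}$. ∎

### Proof of Theorem 1

**Statement 4 implies statement 3.** Proposition 1 covers $J=2$. Under $\mathcal T_0$, the marginal version implies $F_1\ge G_{1,J-1}$ and $F_0\ge G_{00}$. Every such pair arises in (A) for suitable $\rho_0,\rho_1$. Under $\mathcal T_1$, any $Q$ can be made monotone by resetting all potential treatments to $X(z)$ under $Q_z$. This changes neither the data nor $(F_0,F_1)$.

**Statement 3 implies statements 1 and 2.** The ATE is a function of $(F_0,F_1)$.

**Each of statements 1 and 2 implies statement 4.** Suppose statement 4 fails. If $\mathcal S$ is a total variation ball, Lemma 2 applies. Otherwise, Lemma 1 gives a counterexample $(P_0,P_1)$ to each statement, with binary outcomes and instrument probabilities $(p_0,1-p_0)$. Extend it by setting $P_z=P_1$ for all $z\ge1$.

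This extension changes none of the three bounds. A solution of the binary problem extends by copying group 1. Conversely, take a solution of the extended problem. For each $z\ge1$, the laws of $(Y(0),Y(1),X(0),X(z))$ under $Q_0$ and $Q_z$ solve the binary problem in the same version. By convexity, so does their average with weights $p_z/(1-p_0)$. This average has the same ATE as the original solution. ∎

### Proof of Corollary 1

**Part 1.** On a finite outcome space containing 0 and 1, the nested distributions form a polytope. It has nonempty interior in the space of data distributions. By (B) and Assumption 1, each bound is concave and upper semicontinuous on this polytope. It is therefore continuous there (Rockafellar 1970, Theorem 10.2). So a strict gap persists on an open set.

Next, replace each outcome value $y$ by a uniform draw from an interval $I_y\subset[0,1]$ within distance $\eta$ of $y$, with the intervals disjoint. This operation is a garbling. So is the reverse map, which sends $I_y$ to $y$ and fixes all other values. Applied to the potential outcomes, each preserves every version and moves the ATE by at most $2\eta$. So the gap persists for small $\eta$.

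**Part 2.** Sufficiency follows from the proof of Theorem 1, because the monotone version of $\mathcal T_0$ generates only nested data and the argument for $\mathcal T_1$ applies to all data. For necessity, only the case $J=2$ and $\mathcal S=\mathcal T_\theta$ with $\theta\in(0,1)$ remains.

Let $P_0$ put mass $\theta$ on cell $(1,1)$ and $1-\theta$ on cell $(0,1)$. Let $P_1$ put mass $\theta$ on cell $(0,0)$ and $1-\theta$ on cell $(1,0)$. The monotone version rationalizes $P$: take a common mass $1-\theta$ of compliers, and add always-takers to $Q_0$ and never-takers to $Q_1$.

In any monotone solution, $B=\{X(0)=1,\,Y(1)=1\}$ has $Q_0(B)=\theta$ and $Q_1(B)=0$. Hence $Q_0\le Q_1$ off $B$. Under $Q_1$, the data force $Y(1)=0$ whenever $Y(0)=1$. So both laws give mass at least $1-\theta$ to the outcomes $10$, and $U^{\rm mon}\le2\theta-1$.

For the joint version, start from a common law with mass $\theta$ on defiers with outcomes $01$ and mass $1-\theta$ on compliers with outcomes $10$. Let $m:=\min\{\theta,1-\theta\}$. Move mass $m$ of the compliers to $11$ under $Q_0$ and to $00$ under $Q_1$. This is feasible and has ATE $2\theta-1+m$. ∎

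## Appendix B: Proofs for Sections 3 and 4

### Proof of Theorem 2

The second inequality is immediate. For the first, let $Q$ satisfy the joint version and rationalize $P$. Let $Q^\circ$ be a model from (A) with ATE equal to $U^{\rm val}$. The mixture $\bar Q:=\lambda Q+(1-\lambda)Q^\circ$ satisfies the joint version and rationalizes $P$.

Construct $\tilde Q_z$ from $\bar Q_z$ by keeping the compliers and replacing every other unit according to its observed cell in group $z$. A unit in cell $(1,y)$ becomes an always-taker with outcomes $(0,y)$. A unit in cell $(0,y)$ becomes a never-taker with outcomes $(y,1)$. Then $\tilde Q$ is monotone, rationalizes $P$, and has ATE at least $U^{\rm val}+\lambda(\mathrm{ATE}(Q)-U^{\rm val})$.

It remains to check the ratio constraints for the two new types. Let $A:=Q_1(X(0)=X(1)=1,\,Y(1)\in\cdot\,)$. The constraints on $Q$ give $k_1A\le G_{10}$. The always-taker measures of $Y(1)$ under $\tilde Q_0$ and $\tilde Q_1$ are
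$$\tilde A_0=G_{10},\qquad\tilde A_1=\lambda A+(1-\lambda)G_{10}.$$
Hence $\tilde A_1\ge(1-\lambda)\tilde A_0\ge k_0\tilde A_0$ and $k_1\tilde A_1\le\tilde A_0$. The never-takers are handled symmetrically, using $1-\lambda\ge k_1$. Taking the supremum over $Q$ proves the inequality.

For sharpness, take the data $P^\alpha$ from Lemma 1 with $\alpha=\beta=d>0$ and $c=1-2d\ge\Lambda d$. Formulas (3) and (4) do not use the condition $c>\theta$. With $p_0=1/2$, a normalized $Q$ satisfies
$$\mathrm{ATE}-U^{\rm val}=c-\Gamma=\tfrac12\big[(\mu_0-\mu_1)(11)+(\mu_1-\mu_0)(00)\big]\le\tfrac12(\Lambda-1)(h+\ell).$$
In the joint version $h,\ell\le d$. The resulting bound is attained by
$$\mu(11)=(\Lambda d,d),\quad\mu(00)=(d,\Lambda d),\quad\mu(01)=(d,d),\quad\mu(10)=(c-\Lambda d,\,c-\Lambda d).$$
So $U^{\rm jnt}-U^{\rm val}=(\Lambda-1)d$. In the monotone version, (4) and $Q_1(B)\ge d/\Lambda$ give $h\le\lambda d$. Likewise $\ell\le\lambda d$. Thus $U^{\rm mon}-U^{\rm val}\le\lambda(\Lambda-1)d$, and the first inequality is an equality. ∎

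This proof gives the last two rows of the table in Section 4. For the first row, the data imply $\mathbb E_1Y(1)\le2d$, and the MSM then implies $\mathbb E_0Y(1)\le\min\{2d\Lambda,\,1-c/\Lambda\}$. Bernoulli laws attain both bounds. The argument for $1-Y(0)$ is symmetric.

### Proof of Theorem 3

**Step 1: Two properties of $\mathcal S_\varepsilon$.** First, uniformly over pairs in $\mathcal S_\varepsilon$ and functions $W\in[0,1]$,
$$\Big|\int W\,d(\mu_0-\mu_1)\Big|\le\varepsilon\sigma(W)+o(\varepsilon),\tag{6}$$
where $\sigma$ is computed under $\mu_0$. For the MSM this follows from $|d\mu_1/d\mu_0-1|\le\varepsilon$.

For a divergence ball, the convex conjugate satisfies $f^*(t)=t+t^2/2+o(t^2)$. Apply Fenchel's inequality $\int\psi\,d\mu_1\le D_f+\int f^*(\psi)\,d\mu_0$ to
$$\psi=\pm\varepsilon\,\frac{W-\int W\,d\mu_0}{\sigma(W)+\eta}.$$
For each fixed $\eta>0$, this bounds the left side of (6) by $\varepsilon(\sigma(W)+\eta)+o(\varepsilon)$, uniformly. Letting $\eta\downarrow0$ gives (6). In particular, total variation distances in $\mathcal S_\varepsilon$ are $O(\varepsilon)$.

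Second, given $\mu$ and $W\in[0,1]$, there is a bounded function $u$ with $\int u\,d\mu=0$ and $\int uW\,d\mu=\sigma(W)$ such that, for each $\tau\in(0,1)$,
$$(\mu,\ (1-\tau\varepsilon u)\mu)\in\mathcal S_\varepsilon\quad\text{for all small }\varepsilon.\tag{7}$$
For the MSM, take the sign of $W$ minus its median, with ties given the value in $[-1,1]$ that makes the mean zero. For a divergence ball, standardize $W$, or take $u=0$ if $W$ is constant.

**Step 2: Upper bounds for the joint and monotone versions.** Take feasible $Q^\varepsilon$ with ATE within $\varepsilon^2$ of $U^v$. Since $U^v\ge U^{\rm val}$, (2) and (6) imply $S(Q^\varepsilon)\to0$. Along any sequence $\varepsilon\downarrow0$, compactness gives a subsequence on which $Q_0^\varepsilon$ and $Q_1^\varepsilon$ converge weakly to a common law $Q$. This law rationalizes $P$, has $S(Q)=0$, and is monotone if the $Q^\varepsilon$ are. By (2), (6), and weak continuity of $\sigma$, the limit superior of $(U^v-U^{\rm val})/\varepsilon$ along the subsequence is at most the dispersion of $V$ under $Q$.

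Since $S(Q)=0$, units with $X(0)=1$ have $Y(0)=0$, and units with $X(1)=0$ have $Y(1)=1$. So the defiers have outcomes $(0,1)$ and some mass $d\le d^*$. The data then force $Q$ to equal $Q^{[d]}$, except possibly for the coupling among compliers.

In the monotone version $d=0$. In the joint version, take mass $d^*-d$ of always-takers and the same mass of never-takers, all with outcomes $(0,1)$. Relabel the former as defiers and the latter as compliers. This changes neither the data nor the law of $V$, so we may assume $d=d^*$.

Among couplings with given marginals, the comonotone coupling maximizes the expectation of every continuous convex function of $p_0Y(1)+p_1Y(0)$ (Tchen 1980). Apply this to $|V-m|$ or $(V-m)^2$ and minimize over $m$. The dispersion of $V$ under $Q$ is thus at most $\sigma_0(V)$ in the monotone version, and at most $\sigma_{d^*}(V)$ in the joint version.

**Step 3: Matching lower bounds.** Let $d=0$ or $d=d^*$, according to the version. Let $Q'$ be the pair in (7) for $\mu=Q^{[d]}$ and $W=V$, and let $P'$ be the data it generates. By (2),
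$$\mathrm{ATE}(Q')=U^{\rm val}(P')+\tau\varepsilon\sigma_d(V).$$
Also $P_0'=P_0$, and $dP_1'/dP_1=1+O(\varepsilon)$ uniformly.

Put $\eta:=\sqrt\varepsilon$ and $P'':=(P-(1-\eta)P')/\eta$. Then $P_0''=P_0$ and $dP_1''/dP_1=1+O(\sqrt\varepsilon)$ uniformly. By Assumption 2, $P''$ is a nested distribution for small $\varepsilon$. Let $Q''$ be a model from (A) for $P''$ with ATE equal to $U^{\rm val}(P'')$.

The mixture $(1-\eta)Q'+\eta Q''$ satisfies the required version and rationalizes $P$. Since $U^{\rm val}$ is affine in the data, its ATE is $U^{\rm val}(P)+(1-\eta)\tau\varepsilon\sigma_d(V)$. Let $\varepsilon\downarrow0$ and then $\tau\uparrow1$.

**Step 4: The marginal version.** Apply (6) separately to $Y(1)$ and $Y(0)$ in (2). As before, $S\to0$ along near-optimal solutions. So the laws of $Y(1)$ and $Y(0)$ in both groups converge to their laws under $Q^{[0]}$. This gives the upper bound.

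For the lower bound, run Step 3 with $d=0$ twice, once with $W=Y(1)$ and once with $W=Y(0)$. The first solution raises $\mathbb EY(1)$ above its value under $Q^{[0]}$ by $(1-\eta)\tau\varepsilon p_0\sigma_0(Y(1))$. The second lowers $\mathbb EY(0)$ by $(1-\eta)\tau\varepsilon p_1\sigma_0(Y(0))$. Given $(X,Z)$, draw $Y(1)$ from the first solution and $Y(0)$ independently from the second. The result rationalizes $P$ and satisfies the marginal version. ∎

### Proof of Corollary 2

**Part 1.** The marginal laws of the potential outcomes under $Q^{[d]}$ do not depend on $d$. The outcomes $(1,1)$ have mass
$$G_{01}(\{1\})+\min\{C_0(\{1\}),\ C_1(\{1\})+d\}.$$
The variance of $V$ depends on $d$ only through $2p_0p_1$ times this mass. The formula follows from $\mathrm{ITT}=C_1(\{1\})-C_0(\{1\})$.

**Part 2.** Without atoms $d^*=0$, so $s^{\rm mon}=s^{\rm jnt}$. Assumption 2 implies $|G_{00}|>0$ and $|G_{11}|>0$, so both potential outcomes are nondegenerate under $Q^{[0]}$. Hence $s^{\rm mar}=s^{\rm jnt}$ would require them to be perfectly correlated. If $\mathbb P(X\ne Z)>0$, there are always-takers or never-takers. Among these units one potential outcome is constant and the other is not, which rules out perfect correlation. ∎

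### Proof of Proposition 2

The cone $\{q\ge0:k_0q_0\le q_1,\ k_1q_1\le q_0\}$ is generated by $e^1$ and $e^2$. So the joint version holds if and only if $Q_z=e^1_zM_1+e^2_zM_2$ for finite nonnegative measures $M_1,M_2$. Let $m_{itx}$ be the distribution of $Y(x)$ under $M_i$ restricted to type $t$. The data constraints are
$$\sum_i\sum_{t:\,t_z=x}e^i_z\,m_{itx}=G_{xz},$$
and
$$\mathrm{ATE}=\mathbb E[XY+(1-X)(1-Y)]-\sum_{i,t,x}\ \sum_{z:\,t_z\ne x}p_ze^i_z\int w_x\,dm_{itx}.$$
If type $t$ never takes treatment $x$, it is optimal to put $m_{itx}$ where $w_x=0$. The remaining measures arise from some $M_1,M_2$ if and only if $|m_{it0}|=|m_{it1}|$ for compliers and defiers. Attach the multipliers $\gamma_{it}$ to these four equalities.

The data constraints bound the $\nu$-densities of the remaining measures by $1/\min\{k_0,k_1\}$. They therefore define a convex, weak-$*$ compact set in a product of copies of $L^\infty(\nu)$, which is nonempty by (A). The Lagrangian is continuous and affine in each argument. By Sion's (1958) minimax theorem, we may exchange the minimum over the densities with the supremum over $\gamma$.

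For fixed $\gamma$, the minimization separates across $x$ and $y$ into the programs $\phi_x$. Each has finitely many basic solutions, so a minimizer can be chosen measurably. Each $\phi_x$ is a minimum of affine functions of $\gamma$ and is hence concave. The same argument applies without defiers. ∎
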